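# Active Learning with Many Safety Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision learned from noisy experiments may have to pass a long list of safety requirements. We ask what the length of that list costs in transductive linear bandits with $m$ unknown constraints, and we find the leading term in $m$ exactly. For arm sets such as unit vectors, and small failure probability, returning a single arm takes $(2+o(1))\min_\lambda\max_z\|z\|^2_{A(\lambda)^{-1}}\,\epsilon^{-2}\log m$ samples. If the learner may return a distribution over arms, and must compete with all safe distributions, then on every arm set the same formula holds with the minimum and maximum exchanged. When the measured arms are also the decision arms, the coefficient falls from $d$ to $1$. Our algorithm needs no strictly feasible point. The saving requires adaptivity: a fixed design obtains none of it, and on multi-armed bandits the coefficient with $k$ batches is $\Omega(d/k^5)$.

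## 1 Introduction

Safety requirements tend to come in large families. A treatment must be acceptable for every monitored side effect. An advertising policy may have to avoid over-exposing any union of demographic groups, which gives exponentially many constraints. One experiment reports on all the requirements at once. However, the more requirements there are, the more of them appear violated by chance, and a real violation must be found among these false alarms.

Camilleri et al. (2022) introduced safe best-arm identification in linear bandits. When the measured arms and the decision arms form the same set $\mathcal X\subset\mathbb R^d$, their algorithm BESIDE uses $\widetilde O(d\log(m|\mathcal X|/\delta)/\epsilon^2)$ samples. Treating $\log m$ as negligible, they conclude that constraints do not increase the worst-case difficulty. For large families, though, $d\log m$ is the dominant term. It comes from their design $\mathcal{XY}_{\rm safe}$, which estimates every constraint at every candidate arm. This suggests a question.

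> *Must the learner pay for all $m$ constraints in all $d$ directions?*

The answer depends on whether the final decision may be randomized. For a single arm the product is unavoidable, and the value of $\mathcal{XY}_{\rm safe}$ is its exact coefficient. For a distribution over arms, both the decision set and the benchmark are larger, yet the problem is up to $d$ times cheaper. To first order in $m$, finding the best safe distribution costs the same as checking one arm named in advance.

### 1.1 Linear Bandits with Many Safety Constraints

Let $\mathcal X$ and $\mathcal Z$ be known finite subsets of the unit ball, each spanning $\mathbb R^d$. The vectors $\theta,\mu_1,\dots,\mu_m$ are unknown and have norm at most $1$. Pulling $x\in\mathcal X$ reveals $\theta^\top x$ and every $\mu_i^\top x$, each with independent $\mathcal N(0,1)$ noise. For a known threshold $\gamma\in[-1,1]$, define the violations
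$$v_i(z)=\mu_i^\top z-\gamma,\qquad v(z)=\max_{i\in[m]}v_i(z).$$
A point $z$ is *safe* if $v(z)\le0$. The decision set $\mathcal D$ is either $\mathcal Z$ (*pure* decisions) or $\operatorname{conv}\mathcal Z$ (*mixed* decisions). A mixed decision is a distribution over arms, judged by its expected reward and expected safety signals.

**Definition 1.1 ($(\epsilon,\delta)$-PAC learner).** An answer $\widehat z\in\mathcal D$ is correct if $v(\widehat z)\le\epsilon$ and $\theta^\top\widehat z\ge\theta^\top z-\epsilon$ for every safe $z\in\mathcal D$. The answer $\bot$ is correct if $\mathcal D$ has no safe point. A learner is $(\epsilon,\delta)$-PAC if it is correct with probability at least $1-\delta$ on every instance.

For pure decisions and feasible instances, this is the criterion of Camilleri et al. Let $N_{\rm pure}$ and $N_{\rm mix}$ be the smallest budgets within which an $(\epsilon,\delta)$-PAC learner always stops. Let $N_{\rm fix}$ be the smallest budget for mixed decisions when the pulls form a deterministic sequence fixed in advance. Throughout, $\epsilon\le1$ and $\delta\le1/4$.

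**Mathematical Notation.** For $\lambda\in\triangle_{\mathcal X}$, write $A(\lambda)=\sum_x\lambda_xxx^\top$ and $\|z\|_A^2=z^\top Az$. Our two complexity measures are
$$\rho=\min_{\lambda\in\triangle_{\mathcal X}}\max_{z\in\mathcal Z}\|z\|^2_{A(\lambda)^{-1}},\qquad \rho_c=\max_{z\in\mathcal Z}\inf_{\lambda\in\triangle_{\mathcal X}}\|z\|^2_{A(\lambda)^{-1}}.$$
The first is the value of $\mathcal{XY}_{\rm safe}$. The second is the largest value of a design for a single arm, known as a $c$-optimal design. By Elfving's theorem (1952) and linear programming duality, the inner infimum equals $\|z\|_{\mathcal X}^2$, where
$$\|z\|_{\mathcal X}=\min\Big\{\|a\|_1:\sum_xa_xx=z\Big\}=\max\big\{u^\top z:|u^\top x|\le1\ \ \forall x\in\mathcal X\big\}.\tag{1}$$
The theorem of Kiefer and Wolfowitz (1960) states that $\min_\lambda\max_{x\in\mathcal X}\|x\|^2_{A(\lambda)^{-1}}=d$. Hence $\rho_c\le\rho\le d\rho_c$. If $\mathcal X=\mathcal Z$, then $\rho=d$ and $\rho_c=1$. The letter $C$ denotes universal constants.

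## 2 Safe Identification with Many Constraints

### 2.1 Algorithm Definition

Our algorithm spends most of its samples on its current mixed proposal and returns the average of its proposals. Since violations are affine, all of these samples help to check the final answer.

Given a slack parameter $\eta\in(0,1]$, set
$$\alpha=\frac{\eta\epsilon}{200},\quad S=\Big\lceil2\log_2\frac1\alpha\Big\rceil,\quad L=\log\frac{16S|\mathcal Z|}{\delta},\quad J=\Big\lceil\frac{SL}{\alpha^2}\Big\rceil,$$
$$B=\frac{2\rho_c}{J}\left(\frac{(1+\eta)\log(4m/\delta)}{\epsilon^2}+\frac{d\log(3/\alpha)+\log(4/\delta)}{\alpha^2}\right),\qquad h=\frac{\epsilon B}{\rho_c}.$$
Fix a multiset $\mathcal E$ of at most $9\rho+4(d+1)$ arms such that $\|z\|_{A_{\mathcal E}^{-1}}\le1$ on $\mathcal Z$, where $A_{\mathcal E}=\sum_{x\in\mathcal E}xx^\top$. Lemma B.1 constructs it.

**Algorithm 1: Safe Policy by Online Testing (SPOT)**

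1. Set $Y_i\leftarrow0$ for all $i$, $\Lambda\leftarrow1$, $Q\leftarrow0$, and $q\leftarrow$ uniform on $\mathcal Z$.
2. For $t=1,\dots,J$:
   - *Phase 1: Test the proposal.*
     - Let $z_t=\sum_zq(z)z$. Take a minimizer $a$ in (1) for $z_t$ with at most $d$ nonzero entries.
     - Pull each $x$ in its support $\lceil B|a_x|/\|a\|_1\rceil$ times. Let $\bar s_{x,i}$ be the average of signal $i$ over these pulls of $x$.
     - Add $\sum_xa_x\bar s_{x,i}-\gamma$ to $Y_i$, and set $p_{t+1}(i)\propto e^{hY_i}$.
   - *Phase 2: Estimate one averaged constraint.*
     - Pull $\mathcal E$ and compute least-squares estimates $\widehat\theta,\widehat\mu_i$ from these pulls alone.
     - Set $\widehat c_t(z)=\sum_ip_{t+1}(i)\,\widehat\mu_i^\top z-\gamma$.
   - *Phase 3: Move the proposal.*
     - Set $\beta_t=1/(1+e^{-\alpha Q})$.
     - Update $q(z)\propto q(z)\exp\big(\alpha[\widehat\theta^\top z/\Lambda-\beta_t\widehat c_t(z)]\big)$ and $Q\leftarrow Q+\widehat c_t(z_t)-32\alpha$.
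     - If $Q\ge9L/\alpha$, double $\Lambda$, reset $Q\leftarrow0$, and reset $q$ to uniform.
3. Return $\bar z=\frac1J\sum_tz_t$ if $\max_iY_i/J\le\epsilon-3\alpha$. Otherwise return $\bot$.

**Phase 1** is the only phase whose length depends on $m$. It measures a single direction, which is why it pays $\rho_c$.

**Phase 2** measures all directions, but it needs only the reward and one weighted average of the constraints. The weights are fixed before its samples are drawn, so there is no union bound over $[m]$. The weights also include the current round's test. This removes the variation of the constraint means from the analysis and gives the sharp constant.

**Phase 3** balances reward against the averaged constraint with the multiplier $\Lambda\beta_t$. Without a strictly feasible point, the right multiplier can be arbitrarily large. We double its cap $\Lambda$ whenever violations accumulate. The scores $Y_i$ are never reset, so this search does not multiply the $\log m$ term.

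### 2.2 Main Result

**Theorem 1.** *SPOT is $(\epsilon,\delta)$-PAC for mixed decisions. With $\iota=\log\frac3{\eta\epsilon}$, it makes at most*
$$\frac{2(1+\eta)\,\rho_c\log m}{\epsilon^2}+\frac{C\,d(1+\rho_c)\,\iota\log(\iota|\mathcal Z|/\delta)}{\eta^2\epsilon^2}$$
*pulls. The same holds if we assume only that $|\theta^\top z|,|\mu_i^\top z|\le1$ on $\mathcal Z$ and that each noise coordinate is conditionally $1$-subGaussian, with arbitrary dependence within a pull.*

For $\mathcal X=\mathcal Z$ and $\eta=1$, the bound is
$$\frac{4\log m+\widetilde O\big(d\log(|\mathcal X|/\delta)\big)}{\epsilon^2},$$
where $\widetilde O$ hides only logarithms of $1/\epsilon$.

**Example 2.1 (Balanced exposure).** An advertiser mixes $d$ campaigns. Each impression yields a bounded reward and reveals which of $G$ groups the viewer belongs to. The overall audience must be within total variation distance $\gamma$ of a known distribution $\pi$.

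This gives $m=2^G$ constraints, one for each set $U$ of groups, with signal $\mathbb 1\{\text{viewer}\in U\}-\pi(U)$. A bound of the form $d\log m/\epsilon^2$ is of order $dG/\epsilon^2$, whereas Theorem 1 gives $\widetilde O((d+G)/\epsilon^2)$. Up to a common shift, $Y_U$ is additive in $U$. Thus $p_t$ is a product distribution and SPOT runs in polynomial time.

### 2.3 Optimality of SPOT

Call $\mathcal Z$ *extremal* if no arm lies in the convex hull of the other arms and the origin. Sets of unit vectors are extremal. So are rescaled sets of nonzero $0/1$ vectors, which represent classifiers.

**Theorem 2.** *Fix $\mathcal X,\mathcal Z,\delta$. Let $\epsilon\to0$ and $m\to\infty$ with $\log m/\log^2(1/\epsilon)\to\infty$. Then*
$$N_{\rm mix}=(2+o(1))\frac{\rho_c\log m}{\epsilon^2},\qquad N_{\rm fix}=(2+o(1))\frac{\rho\log m}{\epsilon^2}.$$
*If $\mathcal Z$ is extremal, then*
$$1-2\delta-o(1)\ \le\ \frac{N_{\rm pure}}{2\rho\,\epsilon^{-2}\log m}\ \le\ 1+o(1),$$
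*and the term $2\delta$ can be dropped when $\delta<1/(|\mathcal Z|+1)$. The lower bounds need no relation between $m$ and $\epsilon$.*

Thus the first term of Theorem 1 is optimal on every arm set, including its constant. For pure decisions, the product $d\log m$ in the guarantee of BESIDE cannot be removed.

### 2.4 The Role of Adaptivity

For extremal $\mathcal X=\mathcal Z$ and small $\delta$, the coefficient of $2\epsilon^{-2}\log m$ is as follows. The pure upper bound is attained by a fixed design (Appendix C.2).

| | Fixed design | Adaptive |
|---|---|---|
| Pure decision | $d$ | $d$ |
| Mixed decision | $d$ | $1$ |

Neither mixing nor adaptivity helps alone. Together they save a factor $d$, the largest possible value of $\rho/\rho_c$.

Elimination methods such as BESIDE revise their design polylogarithmically many times. That is too few. Say that a learner uses $k$ *batches* if it chooses $k$ multisets of arms in turn, each depending only on earlier batches and its internal randomness.

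**Theorem 3.** *Let $\mathcal X=\mathcal Z=\{e_1,\dots,e_d\}$. Suppose that $d\ge8(k+1)$, $m\ge(2k)^C$ and $\epsilon\le1/(4(k+1)^2\sqrt d)$. Every $(\epsilon,\delta)$-PAC learner for mixed decisions that uses $k$ batches needs a budget of*
$$\Omega\left(\frac{d\log m}{k^5\epsilon^2}\right),$$
*even if a safe mixture is promised to exist.*

The hard instance is a chain of constraints, each requiring one arm to receive at least as much mass as the previous one. A link cannot be distinguished from the false alarms until the learner has found the previous arm and sampled it heavily.

## 3 Related Works

**Safe Pure Exploration.** The model and the design $\mathcal{XY}_{\rm safe}$ are due to Camilleri et al. (2022). Bian and Tan (2025) obtain error exponents for pure decisions, and Tang et al. (2024) study mixed decisions with a fixed budget. Gangrade et al. (2024) test the feasibility of an unknown linear program. Das, Azize and Basu (2026) study exactly feasible mixed decisions under a Slater condition as $\delta\to0$. That limit holds the instance fixed, so it does not see the cost of searching among constraints. We know of no earlier determination of the leading term in $m$.

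**Primal-Dual Methods.** Running exponential weights over constraints against a second learner is a standard technique (Freund and Schapire, 1999; Immorlica et al., 2019; Slivkins et al., 2023). Given the optimal value or a Slater margin, it already yields an additive $\log m$ term, up to constants and margin-dependent factors. Haghtalab et al. (2022) use the same mechanism to turn a product into a sum in multi-distribution learning. Growing the dual scale appears in Chzhen et al. (2023) and Sinha and Vaze (2024). Our use of updated weights is a form of the be-the-leader argument (Kalai and Vempala, 2005). Theorem 1 adds the exact geometric coefficient, with no margin assumption and no $\log(1/\epsilon)$ factor on $\log m$.

**Adaptivity and Lower Bounds.** Without constraints, Maiti, Xu and Jamieson (2026) show that adaptivity saves at most logarithmic factors on several standard arm sets, and they construct a set on which it saves a polynomial factor. With many constraints and mixed decisions, it saves a factor $d$ whenever $\mathcal X=\mathcal Z$. Our lower bounds rest on the classical $\sqrt{2\log m}$ threshold for detecting one shifted Gaussian mean (see Donoho and Jin, 2004). The chain in Theorem 3 is in the spirit of Nemirovski (1994).

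## 4 Conclusion

The cost of many constraints is governed by a min-max design for pure decisions and by the corresponding max-min design for mixed decisions. Two questions remain open.

**Lower-Order Terms.** We do not know whether the factor $\log(1/\epsilon)$ in the second term of Theorem 1 is necessary.

**Number of Batches.** Theorem 3 shows that a constant coefficient requires $\Omega(d^{1/5})$ batches. We do not expect this exponent to be tight.

## A Lower Bounds

### A.1 Hiding One Constraint

A transcript includes the learner's internal randomness. For a vector $u$, let $V(u)=\sum_t(u^\top x_t)^2$, summed over the learner's pulls.

**Lemma A.1.** *Fix an instance, a group of $g\ge2$ of its constraints, a vector $u$, and $\eta\in(0,1)$. Let $P_0$ be the law of the transcript of a learner with bounded budget. Let $P_1$ be its law when $u$ is added to one uniformly random member of the group. Put $\bar V=2(1-\eta)\log g$ and $\omega=2g^{-\eta^2/16}$. Then every event $E$ satisfies*
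$$\big|P_0(E,\ V(u)\le\bar V)-P_1(E,\ V(u)\le\bar V)\big|\le\omega.$$
*In particular, $\mathrm{TV}(P_0,P_1)\le\omega+P_0(V(u)>\bar V)$.*

*Proof.* Take independent Brownian motions $W_1,\dots,W_g$ on $[0,\bar V]$. The perturbed member, if there is one, has drift $1$. The others have drift $0$.

We simulate the learner with a clock $s$ that starts at $0$. Suppose it pulls $x$ with $b=u^\top x\ne0$. If $s+b^2>\bar V$, abort. Otherwise report
$$\mu_i^\top x+\frac{W_i(s+b^2)-W_i(s)}{b}$$
for member $i$, where $\mu_i$ is its unperturbed vector, and advance the clock by $b^2$. Generate all other observations with fresh noise. By the strong Markov property, the reports have the correct conditional law. So the two probabilities in the statement are acceptance probabilities of one randomized test applied to $W$.

It remains to bound the total variation distance between the two laws of $W$. Their likelihood ratio is $\frac1g\sum_iR_i$, where $R_i=e^{W_i(\bar V)-\bar V/2}$. Put $R_i'=R_i\mathbb 1\{R_i\le g^{1-\eta/2}\}$. The distance is
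$$\mathbb E_0\Big(1-\frac1g\sum_iR_i\Big)_+\le\mathbb E_0\Big|1-\frac1g\sum_iR_i'\Big|\le\mathbb E_0[R_1-R_1']+\sqrt{\mathbb E_0[R_1'^2]/g}.$$
The first term equals $\mathbb P\big(\mathcal N(\bar V/2,\bar V)>(1-\eta/2)\log g\big)\le g^{-\eta^2/16}$. The second is at most $g^{-\eta/4}$. ∎

### A.2 Lower Bounds in Theorem 2

Fix $\eta\in(0,1)$ and a PAC learner with budget $n$. Write $\epsilon'=(1+\eta)\epsilon$. Below, "small $\epsilon$" means smaller than a constant depending only on $\mathcal X,\mathcal Z,\eta$. In each case the theorem follows by letting $\eta\to0$ at the end.

**Mixed decisions.** Suppose that $z_0$ is a vertex of $\operatorname{conv}\mathcal Z$ and that
$$u^\top z_0=1,\qquad |u^\top z|\le1\quad\text{for all }z\in\mathcal Z.\tag{2}$$
Since $\mathcal Z$ spans $\mathbb R^d$, condition (2) gives $\|\epsilon'u\|\le1$ for small $\epsilon$. Choose a unit vector $\theta$ with $\theta^\top(z_0-z)\ge\Delta>0$ for all other arms $z$. One value of $\Delta$ serves for all vertices.

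Let $\gamma=0$ and let all $\mu_i=0$. Every decision is safe, so a correct answer $\widehat z$ puts mass at least $1-\epsilon/\Delta$ on $z_0$. For small $\epsilon$,
$$\epsilon'u^\top\widehat z\ge\epsilon'(1-2\epsilon/\Delta)>\epsilon.$$
Such an answer becomes incorrect when $\epsilon'u$ is added to any one constraint. Hence $\mathrm{TV}(P_0,P_1)\ge1-2\delta\ge1/2$. By Lemma A.1 with $g=m$, for large $m$ the inequality $\epsilon'^2V(u)\le2(1-\eta)\log m$ cannot hold surely.

*Adaptive learners.* Choose a vertex $z_0$ with $\|z_0\|_{\mathcal X}^2=\rho_c$. By (1), there is $u$ with $u^\top z_0=1$ and $|u^\top x|\le\rho_c^{-1/2}$ on $\mathcal X$. It satisfies (2), and $V(u)\le n/\rho_c$. Therefore
$$n\ge2(1-\eta)\rho_c\log m/\epsilon'^2.$$

*Fixed designs.* Let $A=\sum_tx_tx_t^\top$. If $A$ is invertible, let the vertex $z_0$ maximize $\|z\|_{A^{-1}}$ and take $u=A^{-1}z_0/\|z_0\|_{A^{-1}}^2$. Then (2) holds by Cauchy–Schwarz, and $V(u)=\|z_0\|_{A^{-1}}^{-2}\le n/\rho$. If $A$ is singular, a multiple of a kernel vector satisfies (2) at some vertex and has $V(u)=0$. In both cases $V(u)\le n/\rho$, so
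$$n\ge2(1-\eta)\rho\log m/\epsilon'^2.$$

**Pure decisions.** Let $\lambda_*$ attain $\rho$. The matrix $A=A(\lambda_*)$ is invertible because $\mathcal Z$ spans $\mathbb R^d$. Let $\mathcal Z_0=\{z\in\mathcal Z:\|z\|_{A^{-1}}^2=\rho\}$, and put $u_z=A^{-1}z/\rho$ for $z\in\mathcal Z_0$. Cauchy–Schwarz gives $u_z^\top z=1>u_z^\top z'$ for every other arm $z'$.

For $z\in\mathcal Z_0$, the derivative of $\|z\|^2_{A(\cdot)^{-1}}$ at $\lambda_*$ in the direction $\lambda-\lambda_*$ is $\rho-\rho^2\sum_x\lambda_x(u_z^\top x)^2$. By optimality, for each $\lambda$ one of these derivatives is nonnegative. The minimax theorem then gives a distribution $\nu$ on $\mathcal Z_0$ with
$$\sum_z\nu_z(u_z^\top x)^2\le1/\rho\qquad\text{for all }x\in\mathcal X.\tag{3}$$
For $z\notin\mathcal Z_0$, extremality provides $u_z$ with $u_z^\top z>1\ge u_z^\top z'$ for every other arm $z'$.

Set $\theta=0$, and fix $\gamma\in(0,1]$ with $\|\gamma u_z\|\le1/2$ for all $z$. Give each arm $z$ a group of $g=\lfloor m/|\mathcal Z|\rfloor$ constraints equal to $\gamma u_z$, and set any remaining constraints to zero. Independently for each $z\in\mathcal Z_0$, add $\epsilon'u_z$ to one uniformly random member of its group. Call the resulting law $P$. For small $\epsilon$, every arm has violation greater than $\epsilon$, so $P(\bot)\ge1-\delta$.

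If the perturbation of one $z\in\mathcal Z_0$ is omitted, then $z$ is safe for small $\epsilon$ and $\bot$ is incorrect. Lemma A.1, applied conditionally on the other groups, gives
$$P\big(\bot,\ V(\epsilon'u_z)\le\bar V\big)\le\delta+\omega\qquad(z\in\mathcal Z_0).\tag{4}$$

Let $\kappa=n\epsilon'^2/(\rho\bar V)$ and suppose $\kappa\le1$. By (3), $\sum_z\nu_zV(\epsilon'u_z)\le\kappa\bar V$ surely. So the set of $z\in\mathcal Z_0$ with $V(\epsilon'u_z)\le\bar V$ is always nonempty and has $\nu$-mass at least $1-\kappa$.

- Averaging (4) under $\nu$ gives $(1-\kappa)(1-\delta)\le\delta+\omega$. Hence $\kappa\ge1-2\delta-2\omega$.
- Summing (4) gives $1-\delta\le|\mathcal Z|(\delta+\omega)$. For $\delta<1/(|\mathcal Z|+1)$ and large $m$ this is impossible, so in that case $\kappa>1$.

Since $\omega\to0$ and $\log g\sim\log m$, both claims follow. ∎

**Remark A.1.** The factor $d$ does not depend on allowing infeasible instances. For $\mathcal X=\mathcal Z=\{e_1,\dots,e_d\}$, leave the group of $e_d$ unperturbed and take $\theta=-e_d$. The safe arm $e_d$ then plays the role of $\bot$, and the proof gives $d-1$ in place of $\rho$.

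### A.3 Proof of Theorem 3

Let $n$ be the budget. Put $r=k+1$, $R=2r^2\epsilon$, $\theta=0$ and $\gamma=0$. Draw $a_1,\dots,a_r$ independently and uniformly from $[d]$, and define
$$u_1=R\big(\tfrac1r\mathbf 1-e_{a_1}\big),\qquad u_j=R\big(e_{a_{j-1}}-e_{a_j}\big)\quad(2\le j\le r).$$
The condition on $\epsilon$ gives $\|u_j\|\le1$. Form $r$ disjoint groups of $g=\lfloor m/r\rfloor$ constraints. Under the law $H_j$, one uniformly random member of group $l$ equals $u_l$ for each $l\le j$, and all other constraints are zero.

Under $H_r$, the uniform distribution on the set $\{a_1,\dots,a_r\}$ is safe. Adding the $r$ inequalities $u_j^\top\widehat z\le\epsilon$ shows that every correct answer satisfies
$$\widehat z_{a_r}\ge\frac1r-\frac{r\epsilon}R=\frac1{2r}.\tag{5}$$
So (5) has probability at least $3/4$ under $H_r$. Under $H_{r-1}$ the answer is independent of $a_r$, so (5) has probability at most $2r/d\le1/4$.

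Let $T_b$ consist of $a_1,\dots,a_r$ and the transcript of the first $b$ batches. Let $D_j$ be the total variation distance between the laws of $T_{j-1}$ under $H_{j-1}$ and under $H_j$. Then $D_1=0$, and we have just shown that $D_r\ge1/2$.

For $j\ge2$, condition on $a_1,\dots,a_r$ and on the perturbed members of the groups before $j$. Apply Lemma A.1 with $\eta=1/2$ to the learner stopped after batch $j-1$. Averaging over the conditioning gives
$$D_j\le\omega+H_{j-1}\big(V(u_j)>\log g\big),$$
where $V$ counts only the first $j-1$ batches.

The pulls in those batches are determined by $T_{j-2}$. We may therefore replace $H_{j-1}$ by $H_{j-2}$ at a cost of $D_{j-1}$. Under $H_{j-2}$ the pulls are independent of $a_{j-1}$ and $a_j$, so $\mathbb EV(u_j)\le2R^2n/d$. Markov's inequality yields
$$D_j\le D_{j-1}+\omega+\frac{2R^2n}{d\log g}.$$
For $C$ large enough, $k\omega\le1/4$ and $\log g\ge\frac12\log m$. Summing over $j=2,\dots,r$ gives $n\ge d\log g/(8kR^2)$, which proves the theorem. ∎

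## B Designs and Exponential Weights

**Lemma B.1.** *The multiset $\mathcal E$ of Section 2.1 exists.*

*Proof.* We use the following theorem of Batson et al. (2012). For finitely many vectors $w_x\in\mathbb R^{d+1}$, there are weights $s_x\ge0$, at most $4(d+1)$ of them nonzero, such that
$$\sum_xw_xw_x^\top\preceq\sum_xs_xw_xw_x^\top\preceq9\sum_xw_xw_x^\top.$$
Apply it to $w_x=\sqrt{\lambda_{*,x}}\,(x,1)$, where $\lambda_*$ attains $\rho$. The weights $\lambda'_x=s_x\lambda_{*,x}$ satisfy $A(\lambda')\succeq A(\lambda_*)$ and $\sum_x\lambda'_x\le9$. Take $\lceil\rho\lambda'_x\rceil$ copies of each $x$. ∎

**Lemma B.2.** *Each instance has a set $I_0\subseteq[m]$ with $|I_0|\le(3/\alpha)^d$ such that $v(z)\le\max_{i\in I_0}v_i(z)+2\alpha$ on $\operatorname{conv}\mathcal Z$.*

*Proof.* The set $\operatorname{conv}\mathcal Z$ lies in the unit ball of the seminorm $y\mapsto\max_i|\mu_i^\top y|$. By the volume bound, it has an $\alpha$-net of size at most $(3/\alpha)^d$ in this seminorm. Let $I_0$ contain a most violated constraint of each net point. ∎

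The set $I_0$ is used only in the analysis. Below, $\xi$ is called $\sigma$-subGaussian if $\mathbb Ee^{a\xi}\le e^{a^2\sigma^2/2}$ for all real $a$.

**Lemma B.3.** *Let $y_t=f_t+\xi_t\in\mathbb R^I$ be adapted, with $f_t$ predictable. Suppose each $\xi_{t,i}$ is conditionally $\sigma_{t,i}$-subGaussian, with $\sigma_{t,i}$ predictable. For $h>0$, let $\pi_t(i)\propto\exp(h\sum_{s<t}y_{s,i})$. Each of the following holds for all $T$ simultaneously, with probability at least $1-\delta'$. Sums run over $t\le T$.*

*(a) If all $\sigma_{t,i}\le\sigma$, then*
$$\max_i\sum_ty_{t,i}\le\sum_t\langle\pi_{t+1},f_t\rangle+\frac{\log(|I|/\delta')}h+\frac{h\sigma^2T}2.$$

*(b) If $K_{t,i}$ is predictable and $|f_{t,i}|+\sigma_{t,i}\le K_{t,i}\le1/h$, then*
$$\max_i\sum_ty_{t,i}\le\sum_t\langle\pi_t,f_t\rangle+\frac{\log(|I|/\delta')}h+h\sum_t\sum_i\pi_t(i)K_{t,i}^2.$$

*(c) If $|I|=1$, then $\sum_tf_t\le\sum_ty_t+\frac{\log(1/\delta')}h+\frac h2\sum_t\sigma_t^2$.*

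*Proof.* Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $1/\delta'$ with probability at most $\delta'$. Put $F_t(y)=\log\sum_i\pi_t(i)e^{hy_i}$. Telescoping gives
$$\sum_tF_t(y_t)\ge h\max_i\sum_ty_{t,i}-\log|I|.$$

For (a), $F_t$ is convex and $\nabla F_t(y_t)=h\pi_{t+1}$. Hence $F_t(y_t)\le F_t(\xi_t)+h\langle\pi_{t+1},f_t\rangle$. The conditional mean of $e^{F_t(\xi_t)}$ is at most $e^{h^2\sigma^2/2}$, and Ville's inequality applies.

For (b), put $w=hf_{t,i}+h^2\sigma_{t,i}^2/2$. Then $|w|\le h(|f_{t,i}|+\sigma_{t,i}/2)\le1$, so
$$e^w\le1+w+w^2\le1+hf_{t,i}+h^2K_{t,i}^2.$$
The conditional mean of $e^{F_t(y_t)}$ is therefore at most $\exp\big(h\langle\pi_t,f_t\rangle+h^2\sum_i\pi_t(i)K_{t,i}^2\big)$. Apply Ville's inequality again.

For (c), apply it to $\exp\big(-h\sum_t\xi_t-\frac{h^2}2\sum_t\sigma_t^2\big)$. ∎

## C Upper Bounds

### C.1 Proof of Theorem 1

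**Sample complexity.** Each round makes at most $B+d+|\mathcal E|\le B+9d(1+\rho_c)$ pulls. Also $J\le2SL/\alpha^2$ and $S=O(\iota)$. Substituting the value of $JB$ gives the stated budget.

**Safety of the output.** In round $t$, the increment of $Y_i$ is $v_i(z_t)+\xi_{t,i}$. Writing $n_x$ for the number of Phase 1 pulls of $x$, the noise $\xi_{t,i}$ is conditionally subGaussian with squared parameter
$$\sum_x\frac{a_x^2}{n_x}\le\frac{\|a\|_1^2}B\le\frac{\rho_c}B=:\sigma^2.$$
Since $v_i$ is affine, $Y_i/J=v_i(\bar z)+\frac1J\sum_t\xi_{t,i}$ at termination. By a union bound, $v_i(\bar z)\le Y_i/J+\alpha$ for all $i\in I_0$, except with probability
$$(3/\alpha)^d\exp\big(-\alpha^2JB/(2\rho_c)\big)\le\delta/4.$$
On this event, Lemma B.2 shows that $v(\bar z)\le\epsilon$ whenever $\bar z$ is returned.

This proves correctness when no safe decision exists. From now on, let $z_*$ be a best safe mixed decision. We show that $\bar z$ has high reward and that it is returned.

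**One epoch.** An *epoch* is a maximal run of rounds that use the same $\Lambda$. It is *completed* if it triggers a doubling. Define
$$c_t(z)=\sum_ip_{t+1}(i)v_i(z).$$
Then $|c_t|\le2$ on $\operatorname{conv}\mathcal Z$, and $c_t(z_*)\le0$.

Condition on the history through Phase 1 of round $t$. This fixes $z_t$, $\beta_t$ and $c_t$. A convex combination of $1$-subGaussian variables is $1$-subGaussian, whatever their dependence. By the choice of $\mathcal E$, the errors of $\widehat\theta^\top z$ and $\widehat c_t(z)$ are thus $1$-subGaussian for each $z\in\operatorname{conv}\mathcal Z$.

We apply Lemma B.3 four times within an epoch, using this filtration, rate $\alpha$ and $\delta'=\delta/(8S)$. Sums run over the first $\tau$ rounds of the epoch, and $Q_\tau=\sum(\widehat c_t(z_t)-32\alpha)$.

The distribution $q$ is exponential weights for gains with mean $f_t(z)=\theta^\top z/\Lambda-\beta_tc_t(z)$. Their noise parameter is $b_t=1/\Lambda+\beta_t\le2$. We may take $K_{t,z}=2/\Lambda+3\beta_t\le\min\{5,3b_t\}$, so that $K_{t,z}^2\le15b_t$. Part (b), together with part (c) at $z_*$, gives
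$$\sum\big(f_t(z_*)-f_t(z_t)\big)\le\frac{2L}\alpha+16\alpha\sum b_t.$$
Since $c_t(z_*)\le0$, it follows that
$$\frac1\Lambda\sum\theta^\top(z_*-z_t)+\sum\beta_tc_t(z_t)\le\frac{2L}\alpha+\frac{16\alpha\tau}\Lambda+16\alpha\sum\beta_t.\tag{6}$$

The pair $(1-\beta_t,\beta_t)$ is exponential weights for the gains $(0,\widehat c_t(z_t)-32\alpha)$. Part (b) with $K_t=(0,4)$ gives
$$\max\{0,Q_\tau\}\le\sum\beta_tc_t(z_t)-16\alpha\sum\beta_t+\frac L\alpha.\tag{7}$$
Part (c), applied to $\widehat c_t(z_t)$, gives
$$\sum c_t(z_t)\le Q_\tau+33\alpha\tau+\frac L\alpha.\tag{8}$$

With probability at least $1-\delta/2$, inequalities (6)–(8) hold for every $\tau$ in each of the first $S$ epochs. Assume that they do. Adding (6) and (7) and multiplying by $\Lambda$, we obtain
$$\sum\theta^\top(z_*-z_t)\le16\alpha\tau+\Lambda\Big(\frac{3L}\alpha-\max\{0,Q_\tau\}\Big).\tag{9}$$

**Number of epochs.** At the end of a completed epoch, the right side of (9) is at most $16\alpha\tau-6\Lambda L/\alpha$. The left side is at least $-2\tau$. Hence
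$$\Lambda\le\frac{\alpha J}{2L}\le\frac S\alpha.$$
Since $S\ge10$ and $2^{S/2}\ge1/\alpha$, we have $2^{S-1}>S/\alpha$. So epoch $S$ cannot be completed, and there are at most $S$ epochs.

**Reward.** Sum (9) over the epochs. Apart from the terms $16\alpha\tau$, the last epoch contributes at most $3\Lambda L/\alpha$, and every earlier epoch contributes a negative amount. If the last epoch has a predecessor, that predecessor contributes at most $-6(\Lambda/2)L/\alpha$, which cancels it. Otherwise $\Lambda=1$. Therefore
$$\theta^\top(z_*-\bar z)\le16\alpha+\frac{3L}{\alpha J}\le19\alpha\le\epsilon.$$

**Acceptance.** Before the last round of any epoch, $Q<9L/\alpha$. Apply (8) up to that point and use $c_t\le2\le L/\alpha$ for the last round. An epoch of length $\tau$ then has $\sum c_t(z_t)\le11L/\alpha+33\alpha\tau$. Summing over at most $S$ epochs,
$$\sum_{t=1}^Jc_t(z_t)\le\frac{11SL}\alpha+33\alpha J\le44\alpha J.$$

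Finally, apply Lemma B.3(a) to the increments of $Y$ over all $J$ rounds, with $h=\epsilon/\sigma^2$ and $\delta'=\delta/4$. Here the filtration is the history before each Phase 1, and $\langle\pi_{t+1},f_t\rangle=c_t(z_t)$. We get
$$\max_i\frac{Y_i}J\le44\alpha+\frac{\rho_c\log(4m/\delta)}{\epsilon JB}+\frac\epsilon2\le44\alpha+\frac{\epsilon}{2(1+\eta)}+\frac\epsilon2\le\epsilon-6\alpha.$$
The last step uses $1/(1+\eta)\le1-\eta/2$ and $\eta\epsilon/4=50\alpha$. Thus $\bar z$ is returned. The three failure probabilities sum to $\delta$. ∎

### C.2 Upper Bounds in Theorem 2

For fixed $\eta$, the second term in Theorem 1 is $o(\epsilon^{-2}\log m)$ in the stated regime. Letting $\eta\to0$ gives the bound on $N_{\rm mix}$.

For $N_{\rm fix}$ and $N_{\rm pure}$, let $\lambda_*$ attain $\rho$. Pull each $x$ exactly $\lceil n_0\lambda_{*,x}\rceil$ times, where
$$n_0=\frac{2(1+\eta)\rho\log(4m/\delta)}{\epsilon^2}+\frac{2\rho}{\alpha^2}\log\frac{4|\mathcal Z|(3/\alpha)^d}{\delta}.$$
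Compute least-squares estimates. Return a maximizer of $\widehat\theta^\top z$ among the $z\in\mathcal D$ with $\max_i\widehat\mu_i^\top z-\gamma\le\epsilon-3\alpha$. Return $\bot$ if there is no such point.

Every estimate at a point of $\operatorname{conv}\mathcal Z$ has variance at most $\rho/n_0$. With probability at least $1-\delta$, both of the following hold.

- If a best safe $z_*\in\mathcal D$ exists, then $(\widehat\mu_i-\mu_i)^\top z_*\le\epsilon/\sqrt{1+\eta}\le\epsilon-3\alpha$ for all $i\in[m]$.
- For all $z\in\mathcal Z$, and hence on its convex hull, $|(\widehat\theta-\theta)^\top z|\le\alpha$ and $(\widehat\mu_i-\mu_i)^\top z\ge-\alpha$ for all $i\in I_0$.

By the first statement, $z_*$ passes the test. By the second and Lemma B.2, every point that passes has violation at most $\epsilon$, and the returned point loses at most $2\alpha$ in reward against $z_*$. The budget is at most $n_0+|\mathcal X|=(2+2\eta+o(1))\rho\,\epsilon^{-2}\log m$. Letting $\eta\to0$ completes the proof. ∎
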